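\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1.} {\em #2}\par\medskip\noindent}

\title{\bf A square-root law for the entropy of power iterations of a large random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the power iterations defined by a real symmetric tensor of fixed order $q+1\ge3$, drawn from the Gaussian rotationally invariant ensemble in $N$ dimensions, and ask for the topological entropy of the resulting map of the unit sphere. We prove that it equals $(\frac12+o(1))N\ln q$ with probability tending to one as $N\to\infty$. To leading order, this is half the entropy of the same map acting on complex directions. The tensor is held fixed during the iterations, and their number goes to infinity before $N$ does. The full leading-order entropy is already produced by orbits that jump between small neighborhoods of eigenvectors with nearly vanishing eigenvalues. The matching upper bound combines a count of nearly invariant subspaces with an estimate, from complex analysis, for orbits that stay close to each other at all times.
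\end{abstract}

\section{Introduction}

Our purpose here is to measure how complicated the power iterations of a typical tensor are.

For a generic symmetric matrix, repeated multiplication aligns every vector with an eigenvector. For a tensor of order $q+1$, the corresponding operation is a polynomial map of degree $q$, whose iterates need not converge \cite{KR}. Evnin \cite{Evnin} studied this map for Gaussian tensors in a large number of dimensions $N$. He showed that the mean squared norm of any fixed iterate is given by a single melonic diagram, and proposed its growth rate as an estimate of the largest eigenvalue. He also pointed out that the dynamics for an individual tensor is very complicated, a difficulty that the ensemble average bypasses.

The standard measure of such complexity is the topological entropy, the exponential rate at which the number of distinguishable orbits grows with their length. Over the complex numbers it is known. A generic tensor defines an endomorphism of $\CC P^{N-1}$ with entropy $(N-1)\ln q$, by theorems of Gromov \cite{Gromov} and Misiurewicz and Przytycki \cite{MP}. The entropy of the real map is not determined by the degree. Real and complex entropies have been compared for particular families of maps of surfaces \cite{Maillard,Moncet,DK}, but we know of no earlier determination of the real entropy of a random polynomial map in many dimensions.

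Much more is known about fixed points. A Gaussian invariant system of polynomial equations has, on average, a number of real solutions equal to the square root of the number of complex ones \cite{Kostlan,SS}. Likewise, a symmetric tensor generically has $(q^N-1)/(q-1)$ complex eigendirections \cite{CS}, and on average $q^{N/2+o(N)}$ of them are real in the Gaussian ensemble \cite{ABC,Breiding}. Concentration of such counts is studied in \cite{Subag,SZ}. These results do not control the entropy, which involves arbitrarily long orbits. Neither do the expansion of \cite{Evnin}, where the number of iterations is fixed, or the Gaussian conditioning of \cite{WZ}, which follows one typical orbit of a spiked tensor for polynomially many steps.

We shall show that the square-root law nevertheless holds for the entropy, which is $\frac12N\ln q$ at leading order. The eigenvalues responsible are those closest to zero. A tiny neighborhood of an eigenvector with a very small eigenvalue is spread by one iteration over a large part of the space of directions. This part contains many other such eigenvectors, and an orbit can visit them in almost any order. Most of our work goes into proving that all the other orbits together add nothing at leading order.

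\section{The entropy of power iterations}

Fix $q\ge2$. Let $C_{i_1\cdots i_{q+1}}$ be a real fully symmetric tensor in $N$ dimensions with probability density proportional to $\exp(-|C|^2/2)$, as in \cite{Evnin}. Throughout, $|\cdot|$ is the Euclidean norm of the full array of components, and $\|\cdot\|$ is the operator norm. The power iterations are
\beq
x^{(p+1)}_i=C_{i\,i_1\cdots i_q}\,x^{(p)}_{i_1}\cdots x^{(p)}_{i_q},
\label{iter}
\eeq
with repeated indices summed. We abbreviate this map as $x\mapsto Cx^q$. Its entropy concerns only the directions of the vectors. For a tensor $T$ of order $q$ and a vector $x$, put
\beq
F[T]_i=\sqrt{\frac{q+1}{N}}\;C_{i\,i_1\cdots i_q}T_{i_1\cdots i_q},\qquad F(x)=F[x^{\otimes q}],\qquad f(x)=\frac{F(x)}{|F(x)|}.
\eeq
In this normalization, the melonic growth rate $\sqrt{N/(q+1)}$ of \cite{Evnin} corresponds to $|F|=1$. Almost surely the discriminant of $C$ is nonzero, so that $F$ vanishes only at the origin and $f$ is an analytic map of the unit sphere. The eigenvectors of $C$ are the unit vectors with $f(x)=\pm x$, and the eigenvalue then has modulus $|Cx^q|$.

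An {\em orbit of length $p$} is a sequence of real unit vectors $x_0,\ldots,x_p$ with $x_{t+1}=f(x_t)$. Two such orbits are {\em $\alpha$-separated} if $|x_t-x'_t|>\alpha$ for some $t$. Let ${\cal N}(p,\alpha)$ be the largest number of pairwise $\alpha$-separated orbits of length $p$. The topological entropy is \cite{Walters}
\beq
h(C)=\lim_{\alpha\to0}\,\limsup_{p\to\infty}\frac1p\ln{\cal N}(p,\alpha).
\label{hdef}
\eeq

\stat{Theorem}{For every fixed $q\ge2$, with probability tending to one as $N\to\infty$,
\beq
\frac N2\ln q-11\ln N\;\le\; h(C)\;\le\;\frac N2\ln q+N^{1-\frac1{2q+7}}.
\label{main}
\eeq
The lower bound holds even if one counts only orbits that remain forever within distance $2N^{-4}$ of eigenvectors and satisfy $|Cx_t^q|\le N^{-3}$ for all $t$. Simultaneously for all even $p$, at least $(q^{N/2}N^{-11})^p$ real directions with $f^p(x)=\pm x$ have orbits of this kind.}
Along these orbits, the unnormalized iterates (\ref{iter}) of a unit vector satisfy $|x^{(p)}|\le N^{-3[p]_q}$, where $[p]_q=1+q+\cdots+q^{p-1}$. They collapse doubly exponentially, whereas the melonic average of $|x^{(p)}|^2$ is $(N/(q+1))^{[p]_q}$.

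At leading order, (\ref{main}) equals the logarithm of the mean number of real eigenvectors. Links between the number of equilibria and the strength of chaos have been proposed for random neural networks \cite{WT}, but no such identity holds for general tensors. The diagonal map $x_i\mapsto x_i^q$ has at least $2^N-1$ real eigendirections. All its orbits on the sphere converge to fixed points, so its entropy is zero by the variational principle.

Below, $N$ is always large enough in terms of $q$. The letter $c$ denotes positive constants that depend only on $q$ and may change from one occurrence to the next. `With high probability' means with probability tending to one.

\section{Gaussian estimates for the tensor map}

For any tensor $W$ of order $q+1$, the contraction $\langle C,W\rangle$ is a centered Gaussian variable with
\beq
\E\langle C,W\rangle^2=\frac1{(q+1)!}\sum_\pi\langle W,W^\pi\rangle,
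\label{wick}
\eeq
where $\pi$ runs over the permutations of the indices. In particular, for unit vectors with $x\cdot x'=\theta$,
\beq
N\,\E\,F_i(x)F_j(x')=\theta^q\delta_{ij}+q\,\theta^{q-1}x'_ix_j.
\label{cov}
\eeq
If $X$ is a Gaussian vector with mean $a$ and covariance $\Sigma/N$, then
\beq
\E\, e^{-N|X|^2/2\eta^2}=\det(1+\Sigma/\eta^2)^{-1/2}\exp\Big[-\frac N2\,a\cdot(\Sigma+\eta^2)^{-1}a\Big].
\label{gauss}
\eeq
We also use Gaussian concentration \cite{Ledoux}: an $\ell$-Lipschitz function $\varphi(C)$ satisfies
\beq
{\mathbb P}\big(\pm(\varphi-\E\varphi)\ge a\big)\le e^{-a^2/2\ell^2}\quad(a>0),\qquad \ln\E e^\varphi\le\E\varphi+\ell^2/2.
\label{conc}
\eeq
A subset of a ball of radius $a$ in $\RR^k$ contains an $\eta$-net of at most $(3a/\eta)^k$ points, for $\eta\le a$.

For a unit vector $x$, the derivative $A_x=DF(x)$ is a symmetric matrix. Let $B_x$ be its compression to $x^\perp$. In a basis starting with $x$, the vector $F(x)$ involves the components of $C$ with at least $q$ indices equal to 1, and $B_x$ those with exactly $q-1$. They are therefore independent. By (\ref{wick}), $B_x$ is $\sqrt{q/N}$ times a GOE matrix of size $N-1$ with off-diagonal variance 1.

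We need two facts about such a GOE matrix of size $k$. The expected number of its eigenvalues in any interval is at most a constant times $\sqrt k$ times the length of the interval \cite{APSSS}. Also, $(\ln|\det|-\frac12\ln k!+\frac14\ln k)/\sqrt{\ln k}$ converges in law to a standard Gaussian \cite{TV}. For fixed $x$, these facts and Stirling's formula give
\beq
\E\,\#\{\text{eigenvalues of $B_x$ in }[-a,a]\}\le cNa,\qquad
{\mathbb P}\Big(|\det B_x|\ge\frac{(q/e)^{N/2}}N\Big)\to1.
\label{goe}
\eeq
The following estimates hold at all points at once.

\stat{Statement 1}{Let $\sigma=N^{-1/5}$. There is a constant $L=L(q)$ such that, with high probability:
\begin{itemize}
\item[(a)] $|F[v_1\otimes\cdots\otimes v_q]|\le L|v_1|\cdots|v_q|$ for all $v_1,\ldots,v_q\in\CC^N$;
\item[(b)] $|F(x)|\ge e^{-LN}$ for all real unit $x$;
\item[(c)] for all real unit $x$, the matrix $A_x$ has at most $LN^{4/5}$ eigenvalues in $[-\sigma,\sigma]$.
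\end{itemize}}
Indeed, the maximum of $v_0\cdot F[v_1\otimes\cdots\otimes v_q]$ over real unit vectors is at most twice its maximum modulus over a $1/(2q+2)$-net. The latter involves $e^{cN}$ Gaussian variables of variance at most $(q+1)/N$. A union bound gives (a) for real vectors, and separating real and imaginary parts gives it in general.

If (a) holds and $|F(x)|\le a<1$ somewhere, then $|F|\le ca$ on a cap occupying a fraction at least $(a/c)^{N-1}$ of the sphere. By (\ref{cov}), the expected fraction of the sphere on which this inequality holds is at most $c^Na^N$. By Markov's inequality, the event in question has probability at most $c^Na$. This proves (b), after enlarging $L$.

For (c), let $\varphi$ be the piecewise linear function that equals 1 on $[-2\sigma,2\sigma]$ and vanishes outside $[-3\sigma,3\sigma]$. The variable $\tr\varphi(B_x)$ has mean at most $cN\sigma$. It is $(c/\sigma)$-Lipschitz in $C$ by the Hoffman--Wielandt inequality, so it exceeds its mean by $N\sigma$ with probability at most $\exp(-N^{6/5}/c)$. This allows a union bound over a $1/N$-net of the sphere. Interlacing transfers the eigenvalue count from $B_x$ to $A_x$. By (a), moving $x$ to the nearest point of the net shifts each eigenvalue of $A_x$ by at most $c/N<\sigma$, and (c) follows.

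\section{Orbits near the smallest eigenvalues}

In this section, $r=N^{-8}$ and $s=N^{-4}$. Call a unit vector $x$ {\em good} if
\beq
|F(x)|\le2r,\qquad \|B_x^{-1}\|\le N^2,\qquad |\det B_x|\ge (q/e)^{N/2}/N.
\eeq
This property is unchanged under $x\to-x$.

\subsection{Counting good vectors}

We use a second moment computation like those of \cite{Subag,SZ}. Applying it to a volume, in place of the number of critical points, avoids correlated determinants.

\stat{Statement 2}{With high probability, there are $M\ge q^{N/2}/(cN^9)$ good vectors $g_1,\ldots,g_M$ with $|g_i\pm g_j|>4s$ for $i\ne j$.}
To see this, put $w(x)=\exp(-N|F(x)|^2/2r^2)$ and $W=\int w\,d\nu$, where $\nu$ is the uniform probability measure on the sphere. By (\ref{cov}) and (\ref{gauss}), $\E W\ge r^N/c$.

Consider the ratio $\E[w(x)w(x')]/(\E W)^2$ at overlap $\theta\in(-1,1)$. It factorizes over the plane of $x,x'$ and the $N-2$ directions orthogonal to it. Each of these directions contributes at most $(1-\theta^{2q})^{-1/2}$. The plane contributes a factor $\chi(\theta)$ that is at most $c/r^2$, as one sees by bounding one of the two planar weights by 1. For small $\theta$, equations (\ref{cov}) and (\ref{gauss}) give $\chi(\theta)=1+O(|\theta|)$ uniformly in $r$, because $q\ge2$.

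The overlap of two uniform points has density $(1+o(1))\sqrt{N/2\pi}\,(1-\theta^2)^{(N-3)/2}$, and $1-\theta^{2q}\ge(1-\theta^2)(1+\theta^2)$. Hence
\beq
\frac{\E W^2}{(\E W)^2}\le(1+o(1))\sqrt{\frac N{2\pi}}\int_{-1}^1\frac{\chi(\theta)\,d\theta}{\sqrt{1-\theta^2}\,(1+\theta^2)^{(N-2)/2}}=1+o(1).
\eeq
Here the range $|\theta|>N^{-1/3}$ contributes at most $N^c\exp(-N^{1/3}/c)$, and the rest tends to a standard Gaussian integral. Thus $W/\E W\to1$ in probability.

Weighting the law of $C$ by $w(x)$ makes $F(x)$ a centered Gaussian vector with covariance at most $r^2/N$, and leaves the law of $B_x$ unchanged. By (\ref{goe}), $x$ is good with high probability under the weighted law. The points that are not good therefore contribute $o(\E W)$ to $\E W$, and with high probability
\beq
\int_{\rm good}w\,d\nu\ge r^N/c.
\label{goodmass}
\eeq

Now assume (a), let $x$ be good, and parametrize the cap of radius $4s$ about $x$ by its projection to $x^\perp$. In these coordinates, the component of $F$ in $x^\perp$ has derivative $B_x(1+E)$, with $\|E\|\le cN^2s=cN^{-2}$. This component is thus an injective function with Jacobian at least $|\det B_x|/2$. We use it as the integration variable. The area element is at most 2, and the sphere has area at least $\sqrt N(2\pi e/N)^{N/2}/c$, so
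\beq
\int_{\rm cap}w\,d\nu\le\frac{c\,(2\pi r^2/N)^{(N-1)/2}}{|\det B_x|\sqrt N\,(2\pi e/N)^{N/2}}\le cN\,r^{N-1}q^{-N/2}.
\eeq
For a maximal family $g_1,\ldots,g_M$ with the required separation, the $2M$ caps about $\pm g_i$ cover all good vectors. Comparison with (\ref{goodmass}) gives $M\ge rq^{N/2}/(cN)$, as claimed.

\subsection{Orbits with prescribed itineraries}

Join $i$ and $j$ by an edge if $(g_i\cdot g_j)^2\ge1/(2N)$. In particular, every vertex carries a loop.

\stat{Statement 3}{Assume (a). For every closed walk $(i_t)$ of length $p$ in this graph, extended periodically in $t$, there is an orbit with $x_p=\pm x_0$ such that each $x_t$ is within distance $s$ of $g_{i_t}$ or $-g_{i_t}$.}
We look for the directions of the orbit in the form $g_{i_t}+v_t$, with $v_t\perp g_{i_t}$, $|v_t|\le s$ and $t$ taken modulo $p$. Let $\Pi_t$ be the oblique projection onto $g_{i_t}^\perp$ along $g_{i_{t+1}}+v_{t+1}$. It depends continuously on $v_{t+1}$, and the edge condition gives $\|\Pi_t\|\le c\sqrt N$.

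Since $A_xx=qF(x)$, one has $A_xv=B_xv+q(F(x)\cdot v)x$ for $v\perp x$. Writing $B_t$ for the matrix $B_x$ at $x=g_{i_t}$, Taylor's formula yields
\beq
|F(g_{i_t}+v_t)-B_tv_t|\le c(r+s^2)\le cN^{-8}.
\eeq
Consider the continuous map that simultaneously replaces each $v_t$ by
\beq
-B_t^{-1}\Pi_t\big(F(g_{i_t}+v_t)-B_tv_t\big).
\eeq
These vectors have norm at most $cN^{2+1/2-8}<s$, so Brouwer's theorem supplies a fixed point. At that point $\Pi_tF(g_{i_t}+v_t)=0$ for all $t$. In other words, the nonzero vector $F(g_{i_t}+v_t)$ is parallel to $g_{i_{t+1}}+v_{t+1}$. Normalizing gives the orbit.

It remains to count walks. Welch's inequality \cite{Welch} reads
\beq
\sum_{i,j}(g_i\cdot g_j)^2=\tr\Big(\sum_ig_ig_i^T\Big)^2\ge\frac{M^2}N.
\eeq
Pairs that are not joined contribute at most $M^2/(2N)$, and every other pair contributes at most 1. The entries of the symmetric adjacency matrix therefore sum to at least $M^2/(2N)$, and its top eigenvalue is at least $M/(2N)\ge q^{N/2}N^{-11}$. For even $p$, there are consequently at least $(q^{N/2}N^{-11})^p$ closed walks with a marked starting point. Different walks give different periodic directions and $s$-separated orbits. This proves the lower bound in (\ref{main}).

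Within distance $s$ of $\pm g_i$, we have $|Cx^q|\le c\sqrt N\,s\le N^{-3}$. Each of these caps contains an eigenvector, by Statement 3 applied to a loop. All assertions of the theorem except the upper bound are now established.

\section{Counting orbits at finite resolution}

For the upper bound, we fix the parameters
\beq
b=\lfloor N^{1/(2q+6)}\rfloor,\qquad \varepsilon=N^{-5b},\qquad\delta=\varepsilon/N^2,\qquad\gamma=b^{-1/2}.
\eeq
Note that $b\le N^{1/10}$, and that $\varepsilon$ and $\delta$ are smaller than any fixed power of $1/N$. We first count orbits of length $b^2$ at resolution $\varepsilon$.

\subsection{Frames and patterns}

The points of an orbit may be nearly dependent, in which case the joint law of the vectors $F(x_t)$ degenerates. We avoid this by counting the subspaces that orbits span, with orthonormalized equations. A related device is used for colliding critical points in \cite{GS}.

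Let $1\le m\le b^2+1$ and $n=m-1$. A {\em frame} is a real $N\times m$ matrix $R$ with $R^TR=1$. A {\em pattern} consists of $n$ orthonormal symmetric tensors $T_j$ of order $q$ on $\RR^m$, together with $n$ vectors $y_j\in\RR^m$ with $|y_j|\le N$. It defines the polynomial function
\beq
G(R)=\big(F[R^{\otimes q}T_j]-Ry_j\big)_{j=1}^n\in(\RR^N)^n.
\eeq
We call a frame a {\em solution} if $G(R)=0$ for some pattern.

Assume (a). Then every frame of the span of an orbit of length $b^2$ is a solution. To check this, write $x_t=R\xi_t$. Among the $\xi_t$ with $t<b^2$ there are $n$ linearly independent vectors. Their $q$th tensor powers are independent as well, and we let the $T_j$ be an orthonormal basis of the span of these powers. Each $F[R^{\otimes q}T_j]$ is then a combination of the vectors $F(x_t)=|F(x_t)|x_{t+1}$. It thus has the form $Ry_j$, with $|y_j|\le Lm^{q/2}\le N$.

\subsection{Comparison of two Gaussian averages}

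Fix a pattern. The derivative $D$ of $G$ at a frame $R$, restricted to the matrices $\Omega$ with $R^T\Omega=0$, is
\beq
(D\Omega)_j=qF[(R^{\otimes(q-1)}\otimes\Omega)T_j]-\Omega y_j.
\eeq
The next statement compares the cost of solving the equations with the cost of solving their linearization. It is the source of the factor $\sqrt q$ per dimension and per iteration.

\stat{Statement 4}{There is a number ${\cal I}\ge0$, depending only on the pattern, such that for any frames $R,\Omega$ with $R^T\Omega=0$,
\begin{align}
\E\, e^{-N|G(R)|^2/2\gamma^2\delta^2}&\le(\gamma\delta)^{n(N-m)}\,e^{-N{\cal I}},\label{first}\\
\E\, e^{-N|D\Omega|^2/2\gamma^2}&\ge(1+q/\gamma^2)^{-nN/2}\,e^{-N{\cal I}-N}.\label{second}
\end{align}}
Indeed, complete the columns of $R$ and $\Omega$ to an orthonormal basis. Given $\xi=(\xi_j)\in(\RR^m)^n$, let $\Theta=\sum_jT_j\otimes\xi_j$, so that $|\Theta|=|\xi|$. Let $\Theta'$ be $\Theta$ with its last two indices exchanged.

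By (\ref{wick}), the $n(N-m)$ components of $G(R)$ orthogonal to the columns of $R$ are centered, have variance $1/N$, and are independent of each other and of the rest. The remaining components $(R^TG_j)_j$ have mean $-y=-(y_j)_j$ and a covariance that we denote by $K/N$. A fraction $1/(q+1)$ of the permutations in (\ref{wick}) fix the last index, so
\beq
\xi\cdot K\xi=|\xi|^2+q\langle\Theta,\Theta'\rangle.
\eeq
Define ${\cal I}=\frac12\,y\cdot(K+q-1)^{-1}y$. Since $\gamma^2\delta^2\le q-1$, formula (\ref{gauss}) implies (\ref{first}).

Split the components of $D\Omega$ into those along $R$, those along $\Omega$, and the rest. These three groups involve disjoint sets of components of $C$ and are independent. The first consists of $nm$ centered variables with covariance at most $c/N$. The third consists of $n(N-2m)$ independent centered variables of variance $q/N$, since only the $(q-1)!$ permutations fixing each of the last two indices contribute to (\ref{wick}).

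The second group has mean $-y$. To find its covariance $K'/N$, apply (\ref{wick}) to the tensor $(R^{\otimes(q-1)}\otimes\Omega\otimes\Omega)\Theta$. Only permutations that preserve the last two indices as a pair contribute, and therefore
\beq
\xi\cdot K'\xi=q^2(q+1)\,\frac{|\xi|^2+\langle\Theta,\Theta'\rangle}{q(q+1)},\qquad\text{that is,}\qquad K'=K+q-1.
\eeq
Now use (\ref{gauss}). The exponential factor is at least $e^{-N{\cal I}}$. The first two groups contribute a determinant factor of at least $(1+cb)^{-nm}\ge e^{-N}$, and the third at least $(1+q/\gamma^2)^{-nN/2}$. This proves (\ref{second}).

\subsection{The number of solutions}

\stat{Statement 5}{With high probability, for every $m\le b^2+1$, any family of solutions with mutual distances greater than $N\delta$ has at most $q^{nN/2}e^{cNb\ln N}$ members.}
We shall divide the total mass of the weight appearing in (\ref{first}) by a lower bound for its mass near one solution. The unknown quantity $\cal I$ will cancel.

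Choose a deterministic $\delta^2$-net of the set of patterns. The logarithm of its size is at most $cm^{q+1}b\ln N\le cb^{2q+3}\ln N\le N$. Under (a), every solution satisfies
\beq
|G(R)|\le N^c\delta^2
\label{approx}
\eeq
for some pattern of the net. It thus suffices to count separated frames obeying (\ref{approx}) for each of these patterns. With $d=m(N-m)$, define
\beq
Z(R)=\int_{R^T\Omega=0}e^{-\frac N2(|D\Omega|^2/\gamma^2+\gamma^2|\Omega|^2)}\,d\Omega=\Big(\frac{2\pi}N\Big)^{d/2}\det\big(D^TD/\gamma^2+\gamma^2\big)^{-1/2}.
\label{Z}
\eeq
By rotation invariance, its mean $\E Z$ does not depend on $R$.

\medskip\noindent{\em The mean of $Z$.} Let $S_k$ be the set of $k\times m$ matrices with $|X^TX-1|\le\delta$. By Wishart's formula \cite{Muirhead}, the image of Lebesgue measure under $X\mapsto U=X^TX$ has density
\[
\frac{\pi^{km/2-m(m-1)/4}}{\prod_{j=0}^{m-1}\Gamma((k-j)/2)}\,(\det U)^{(k-m-1)/2}.
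\]
For $k=N$ or $N-m$, the power of the determinant is $1+o(1)$ when $|U-1|\le\delta$. Comparing the prefactors gives $\vol S_{N-m}\ge\vol S_N$.

Restrict the integral (\ref{Z}) to the copy of $S_{N-m}$ in its domain. Every point there is within distance $\delta$ of a frame orthogonal to $R$. By (\ref{gauss}), replacing the point by that frame changes the logarithm of the average in (\ref{second}) by at most $N^c\delta$. Since $\gamma^2m\le2b$, we obtain
\beq
\E Z\ge\vol S_N\,(1+q/\gamma^2)^{-nN/2}\,e^{-N{\cal I}-cNb}.
\label{EZ}
\eeq

\medskip\noindent{\em Uniformity in $R$.} We use concentration of regularized determinants, in the manner of \cite{GZ}. Up to a constant, $\ln Z$ is a sum of $d$ functions of the singular values of $D$, each with Lipschitz constant at most $\gamma^{-2}$. The part of $D$ that depends on $C$ is linear in $C$. Its Euclidean norm is at most $q\sqrt{(q+1)n/N}\,|C|$, by the Cauchy--Schwarz inequality and $|T_j|=1$. The Hoffman--Wielandt inequality for singular values then shows that $\ln Z$ is Lipschitz in $C$ with constant
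\[
c\gamma^{-2}\sqrt{dn/N}\le cb^3.
\]
By (\ref{conc}), $\ln Z(R)\ge\ln\E Z-cb^6-N$ except with probability $\exp(-N^2/cb^6)$.

A $\delta$-net of the frames has at most $\exp(cNb^3\ln N)$ elements. Since $b^9\ln N=o(N)$, we can take a union bound over this net, the net of patterns, and $m$. Under (a), $\ln Z$ is also $N^c$-Lipschitz in $R$. This is because the nonzero singular values of $D$ are those of $\Omega\mapsto D((1-RR^T)\Omega)$, which is a polynomial in $R$ with derivatives bounded by $N^c$ on $\|R\|\le1$. Hence, with high probability,
\beq
Z(R)\ge e^{-2N}\,\E Z
\label{unif}
\eeq
for all $m$, all patterns of the net, and all frames.

\medskip\noindent{\em The mass near a solution.} Let $\mu$ be the rotation invariant probability measure on frames, and put $w(R)=e^{-N|G(R)|^2/2\gamma^2\delta^2}$. By (\ref{first}) and Markov's inequality, with high probability
\beq
\int w\,d\mu\le e^{2N}(\gamma\delta)^{n(N-m)}e^{-N{\cal I}}
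\label{total}
\eeq
for all $m$ and all patterns of the net. By rotation invariance, $\mu$ is the image of the normalized Lebesgue measure on $S_N$ under $X\mapsto\hat X=X(X^TX)^{-1/2}$.

Let $R$ obey (\ref{approx}), and consider the matrices
\beq
X=R+\delta\Omega+\delta^2R\Lambda,\qquad R^T\Omega=0,\qquad|\Omega|^2\le2m/\gamma^2,
\eeq
where $\Lambda$ is an $m\times m$ matrix with entries in $[-\frac12,\frac12]$. This parametrization has Jacobian $\delta^{d+2m^2}$. We have $X^TX=1+O(N^c\delta^2)$, so that $X\in S_N$ and $|\hat X-R|<N\delta/2$. By (a) and Taylor's formula, $G(\hat X)=\delta D\Omega+O(N^c\delta^2)$, whence $w(\hat X)\ge\frac12e^{-N|D\Omega|^2/2\gamma^2}$.

The Gaussian law of $\Omega$ normalized by $Z(R)$ has covariance at most $1/(N\gamma^2)$. The mean of $|\Omega|^2$ under this law is at most $m/\gamma^2$, so the restriction on $|\Omega|$ retains at least half of the integral (\ref{Z}). It follows that
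\beq
\int_{|R'-R|<N\delta/2}w(R')\,d\mu(R')\ge\frac{\delta^{d+2m^2}Z(R)}{4\vol S_N}.
\label{local}
\eeq
For a separated family, these neighborhoods are disjoint. We divide (\ref{total}) by (\ref{local}) and insert (\ref{EZ}) and (\ref{unif}). Both $\cal I$ and $\vol S_N$ cancel, leaving at most
\beq
\delta^{-(N-m)-2m^2}\,\gamma^{-nm}\,(q+\gamma^2)^{nN/2}\,e^{cNb}\le q^{nN/2}e^{cNb\ln N}
\eeq
frames. Summing over the patterns of the net completes the proof.

\stat{Statement 6}{With high probability, the orbits of length $b^2$ can be divided into at most $q^{b^2N/2}e^{cNb\ln N}$ classes, so that any two orbits of one class satisfy $|x_t-x'_t|\le\varepsilon$ for all $t$.}
Indeed, write an orbit as $x_t=R\xi_t$, with $R$ a solution. Record $m$, the nearest member to $R$ of a fixed maximal family in Statement 5, and the nearest point to each $\xi_t$ in a $\delta$-net of the unit sphere of $\RR^m$. The last item has at most $(3/\delta)^{m(b^2+1)}\le e^N$ values. Orbits with the same record differ by at most $2(N+1)\delta\le\varepsilon$ at each time.

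\section{Orbits below the resolution scale}

Definition (\ref{hdef}) also distinguishes orbits that stay within distance $\varepsilon$ of each other forever. For a fixed analytic map, their contribution tends to zero with $\varepsilon$ by Yomdin's theory \cite{Yomdin,BLY,BN}. We need a bound with explicit dependence on $N$, and it must allow for exponentially large derivatives of $f$. We obtain it by localizing the volume argument of Gromov \cite{Gromov}.

\subsection{Counting points under successive holomorphic constraints}

We recall some facts of Bedford--Taylor theory; see \cite{BT} and \cite[Chapter III]{Demailly}. Let $dd^c=\frac i\pi\partial\bar\partial$. For continuous plurisubharmonic functions $u_1,\ldots,u_N$ on an open subset of $\CC^N$, the product $dd^cu_1\wedge\cdots\wedge dd^cu_N$ is a locally finite positive measure. It is local, symmetric, multilinear, and weakly continuous under locally uniform convergence. Its total mass is unchanged when the functions are modified on a compact subset, within the same class.

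By smooth approximation, the product vanishes if more than $k$ of the $u_j$ are pulled back from continuous plurisubharmonic functions on $\CC^k$ by one holomorphic map. The measure $(dd^c\ln^+|z|)^N$ has mass 1, where $\ln^+=\max(\ln,0)$. Finally, Lelong's inequality states that a closed $N$-dimensional complex submanifold of a ball of radius $\alpha$, passing through its center, has $\int(dd^c|z|^2)^N\ge(2\alpha^2)^N$.

\stat{Statement 7}{Let $\tau>0$, $\Phi_0(z)=z/\tau$ and $E_0=\{z\in\CC^N:|\Phi_0|\le3\}$. For $j=1,\ldots,J$, let $\Phi_j$ be a holomorphic map from a neighborhood of $E_{j-1}$ to $\CC^{k_j}$, with $\ln|\Phi_j|\le M_j$ on $E_{j-1}$, where $k_j,M_j\ge1$. Put $E_j=\{z\in E_{j-1}:|\Phi_j|\le3\}$. Consider a set of points of $E_J$ at which all $|\Phi_j|\le\frac12$, and whose images under $\Phi=(\Phi_0,\ldots,\Phi_J)$ are at mutual distances greater than $2\alpha$, where $0<\alpha<\frac12$. The number of these points is at most
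\beq
\Big(\frac{18(J+1)}{\alpha^2}\Big)^N\prod_{j=1}^J(N^3M_j)^{\min(k_j,N)}.
\label{count}
\eeq}
We begin with a form of the Chern--Levine--Nirenberg inequality \cite{CLN}, proved by the usual gluing argument. Let $\psi<1$ and $0\le u\le M$ be continuous plurisubharmonic functions on an open set $U$, with $\{\psi\le a\}$ compact for every $a<1$. The function $\max\big(u,\,2M(\psi-a)/(1-a)\big)$ equals its first argument on $\{\psi<a\}$, and its second argument outside the compact set $\{\psi\le(1+a)/2\}$. Consequently, for $0\le i\le N$,
\beq
\int_{\psi<a}(dd^cu)^i\wedge(dd^c\psi)^{N-i}\le\Big(\frac{2M}{1-a}\Big)^i\int_U(dd^c\psi)^N.
\label{cln}
\eeq

Start from $\psi_0=\ln^+|\Phi_0|$ and $U_0=\{\psi_0<1\}$, and define
\beq
\psi_j=(1+1/N)\,\psi_{j-1}+\ln^+|\Phi_j|\quad\text{on }U_{j-1},\qquad U_j=\{z\in U_{j-1}:\psi_j<1\}.
\eeq
By induction, $U_j\subset E_j$, $U_j\subset\{\psi_{j-1}<N/(N+1)\}$, and the sets $\{\psi_j\le a\}$ with $a<1$ are compact. Put $V_j=\int_{U_j}(dd^c\psi_j)^N$, so that $V_0=1$. In the binomial expansion of $(dd^c\psi_j)^N$, only terms with at most $k=\min(k_j,N)$ factors $dd^c\ln^+|\Phi_j|$ survive. By (\ref{cln}),
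\beq
V_j\le e\sum_{i=0}^k\binom Ni\big(2(N+1)M_j\big)^i\,V_{j-1}\le(N^3M_j)^k\,V_{j-1}.
\label{rec}
\eeq

Let $O$ be the open subset of $E_J$ on which all $|\Phi_j|<1$. On $O$ we have $\psi_J=0$. Applying (\ref{cln}) on $U_J$ with $u=|\Phi|^2\le9(J+1)$ and $a=\frac12$ gives
\beq
\int_O(dd^c|\Phi|^2)^N\le\big(36(J+1)\big)^N\,V_J.
\eeq
The map $\Phi$ embeds $O$ as a closed complex submanifold of a product of open unit balls, because $\Phi_0$ is an invertible linear map and $E_J$ is compact. The balls of radius $\alpha$ about the images of our points lie in this product and are disjoint. Each contributes at least $(2\alpha^2)^N$ to the last integral. Together with (\ref{rec}), this proves (\ref{count}).

\subsection{Application to nearby orbits}

\stat{Statement 8}{Assume (a), (b) and (c). Let $p$ be a positive multiple of $b$ and $0<\alpha<\frac12$. Consider a family of pairwise $\alpha$-separated orbits of length $p$, any two of which satisfy $|x_t-x'_t|\le\varepsilon$ for all $t$. It has at most $(cp/\alpha^2)^N\exp(cpN\ln N/b)$ members.}
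We first replace $f$ by polynomial maps. Given an orbit, put $\tilde x_0=x_0$ and $\tilde x_{t+1}=F(\tilde x_t)/\rho_t$, where $\rho_t$ is the integer power of $1+\varepsilon$ for which $1\le|\tilde x_{t+1}|<1+\varepsilon$. Each $\tilde x_t$ is a positive multiple of $x_t$. By (a) and (b),
\beq
e^{-LN}/2\le\rho_t\le2L.
\label{rho}
\eeq
There are at most $(cN/\varepsilon)^p\le e^{cpb\ln N}$ sequences $(\rho_t)$. This factor fits within the claimed bound, so we may assume that the whole family has the same sequence.

Let $a_t$ be the vectors $\tilde x_t$ of one member. Define polynomial functions $z_t$ of $z_0\in\CC^N$ by
\beq
\rho_tz_{t+1}=F(a_t+z_t)-F(a_t).
\eeq
Each member corresponds to a point $z_0$ at which $z_t=\tilde x_t-a_t$, and hence $|z_t|\le3\varepsilon$, for all $t$.

Next we isolate the few directions in which this recursion is hard to invert. Let $P_t$ be the spectral projector of $DF(a_t)$ for the interval $[-\sigma,\sigma]$. By (c), homogeneity and $|a_t|\ge1$, its rank is at most $LN^{4/5}$. Put
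\beq
H_t(z)=F(a_t+z)-F(a_t)+P_tz,\qquad w_t=P_tz_t,
\eeq
so that $\rho_tz_{t+1}=H_t(z_t)-w_t$. The singular values of $DH_t(0)$ lie in $[\sigma,c]$, and $DH_t$ varies by at most $c/N$ on the complex ball $|z|\le1/N$. On this ball,
\beq
\tfrac12\sigma|z-z'|\le|H_t(z)-H_t(z')|\le c|z-z'|.
\label{bilip}
\eeq
By the contraction principle, $H_t$ has a holomorphic inverse from the ball of radius $N^{-2}$ into this ball.

Set $\tau=N\varepsilon$ and $\Phi_0=z_0/\tau$. We shall introduce three constraints for each block of $b$ iterations. We describe the block $0\le t\le b$; the others are obtained by shifting time. Write $w=(w_0,\ldots,w_{b-1})$. Wherever $|w|<4\tau$, define holomorphic functions of $w$ by the backward recursion
\beq
\zeta_b=0,\qquad\zeta_t=H_t^{-1}(\rho_t\zeta_{t+1}+w_t).
\eeq
By (\ref{rho}), (\ref{bilip}) and induction, $|\zeta_t|\le N^{b-t}\tau$, so the arguments remain in the domains of the inverses. Since $\rho_t(z_{t+1}-\zeta_{t+1})=H_t(z_t)-H_t(\zeta_t)$, we have
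\beq
N^{-1}|z_t-\zeta_t|\le\rho_t|z_{t+1}-\zeta_{t+1}|\le N|z_t-\zeta_t|\qquad\text{whenever }|z_t|\le1/N.
\label{two}
\eeq
With $\kappa=N^b\rho_0\cdots\rho_{b-1}$, the three constraints are, in this order,
\beq
\Phi'=\frac w\tau,\qquad\Phi''=\frac{z_0-\zeta_0}{\tau\kappa},\qquad\Phi'''=\frac{(z_1,\ldots,z_b)}\tau.
\eeq
For a member of the family, the left inequality in (\ref{two}) gives $|z_0-\zeta_0|\le\kappa|z_b|\le3\varepsilon\kappa$. All three maps therefore have norm at most $3\sqrt b/N\le\frac12$ at the members.

We now bound each map on the set where all the preceding ones have norm at most 3. On that set, the variable at the start of the block satisfies $|z_0|\le3\tau$, because of $\Phi_0$ or of the last constraint of the previous block.
\begin{enumerate}
\item Iterating $|a_{t+1}+z_{t+1}|\le2Le^{LN}|a_t+z_t|^q$ gives $\ln|\Phi'|\le cNq^b$. This bound is large, but $\Phi'$ takes values in a space of dimension at most $LbN^{4/5}$.
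\item If also $|\Phi'|\le3$, then $\zeta_0$ is holomorphic near the point in question, and (\ref{rho}) gives $\ln|\Phi''|\le cbN$.
\item If also $|\Phi''|\le3$, induction with the right inequality in (\ref{two}) gives, for $0\le t\le b$,
\[
|z_t-\zeta_t|\le3\tau N^{b+t}\rho_t\cdots\rho_{b-1}\le\tau N^{3b},\qquad|z_t|\le2\tau N^{3b}\le1/N.
\]
Thus $\ln|\Phi'''|\le\ln(1/\tau)\le N$.
\end{enumerate}
The logarithm of the factor that one block contributes to the product in (\ref{count}) is hence at most
\beq
LbN^{4/5}\ln(cN^4q^b)+2N\ln(cbN^4)\le cN\ln N,
\eeq
where we have used $b^2\le N^{1/5}$.

The full map $\Phi$ has every $z_t/\tau$ among its components. Radial projection onto the sphere from outside does not increase distances, so the images of two $\alpha$-separated members are more than $\alpha/\tau>2\alpha$ apart. Statement 7 with $J=3p/b$ now gives Statement 8.

\subsection{The upper bound}

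Let $p$ be a multiple of $b^2$. Cut an orbit of length $p$ into $p/b^2$ consecutive pieces, and record the class of each piece in the sense of Statement 6. Orbits with the same record stay within distance $\varepsilon$ of each other, so Statement 8 applies to them. On an event of high probability that does not depend on $p$ or $\alpha$,
\beq
{\cal N}(p,\alpha)\le\Big(q^{b^2N/2}e^{cNb\ln N}\Big)^{p/b^2}\Big(\frac{cp}{\alpha^2}\Big)^Ne^{cpN\ln N/b}.
\eeq
Since ${\cal N}(p,\alpha)$ is nondecreasing in $p$, it follows that
\beq
h(C)\le\frac N2\ln q+\frac{cN\ln N}b\le\frac N2\ln q+N^{1-\frac1{2q+7}}.
\eeq
This completes the proof of the theorem.

\section{Discussion}

We have found that the real power iterations of a large Gaussian symmetric tensor of fixed order have, at leading order, half the entropy of their complex counterpart. The lower bound is realized near eigenvectors with almost vanishing eigenvalues. In the upper bound, the Gaussian average reduces to the relation $K'=K+q-1$ between two covariance matrices, which holds however the points of an orbit cluster. Topological entropy counts orbits without regard to the volume of their initial data, so our result makes no assertion about the eventual fate of a uniformly chosen initial vector.

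Three questions are left open.
\begin{enumerate}
\item Must an invariant measure of nearly maximal entropy be concentrated where $|Cx^q|=o(\sqrt N)$? We have shown only that this region suffices. More generally, one may ask for the entropy of the orbits on which $|Cx^q|/\sqrt N$ stays near a prescribed value, such as the melonic value $1/\sqrt{q+1}$.
\item Is the correction to $\frac12N\ln q$ of order at most $\ln N$? The larger error in our upper bound comes from cutting orbits into blocks, and we have no reason to think it sharp.
\item Does the square-root law also hold at fixed $N$ as $q\to\infty$, with $h(C)\sim\frac12(N-1)\ln q$? Our concentration arguments need a large number of dimensions and do not address this regime.
\end{enumerate}

\end{document}
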